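\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\er}{er}

\title{Causal strength in degenerate systems: An uncomputability result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
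Near a distribution with multiple Markov boundaries, no real-valued measure of causal strength meets the criteria of Wang \& Wang (2020). We study instead the set of all information rates at which the arrows into a response can jointly account for it. For finite alphabets, this strength region is identifiable, is continuous even at degenerate distributions, and records every Markov boundary. Our main result is that it cannot be computed. No algorithm approximates it to prescribed accuracy from an exactly known distribution, either for degenerate systems with nine parents and a binary response, or for strictly positive systems with seven parents. Apart from the binary response, the alphabets here are finite but of unrestricted size. We also give one system with eight parents whose region has no finite entropy formula. It follows that lossless coding of a memoryless source with seven helpers has no computable characterization. The proofs use the polynomial Freiman--Ruzsa theorem and the undecidability of subgroup tests.
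\begin{flushleft}
{\bf KEY WORDS:} Causal strength; Markov boundary; Source coding with helpers; Uncomputability.
\end{flushleft}
\end{abstract}
\maketitle

\section{Introduction}

A causal graph says which variables act on a response, but not how strongly. Information theory is a common source of numerical answers, and Janzing et al.\ (2013) suggest thinking of each arrow as a wire that carries information. Wang \& Wang (2020) found a basic limit to such answers. Near a degenerate system, that is, one whose response has several Markov boundaries, no measure can be continuous, vanish outside a unique boundary, and have a positive lower bound inside it that depends only on that boundary. Related conflicts arise for variable importance (Verdinelli \& Wasserman, 2024; Caraker et al., 2026).

Wang \& Wang therefore recommend qualitative reports for degenerate systems. Yet something quantitative remains true in them. If $X_1=X_2=Y$ is a fair bit, the two arrows into $Y$ must carry one bit between them, and every division of that bit will do. This suggests reporting the set of all sufficient loads on the arrows, which we call the strength region. Does this set make causal influence quantifiable in degenerate systems?

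We answer this question for finite alphabets in Section \ref{sec:main}. The region satisfies set-valued versions of all three criteria, so the known obstruction disappears. A different one takes its place. From any Turing machine we construct a degenerate system, with nine parents and a binary response, in which a specified load is sufficient exactly when the machine halts. Hence no algorithm approximates the region to prescribed accuracy, even with the distribution known exactly. Approximation is also impossible for strictly positive systems with seven parents. The alphabets in these constructions grow with the machine. We also exhibit a single system whose region has no finite entropy formula.

The results bear on an old question in information theory, because the strength region is a translate of the rate region for source coding with helpers. That region is known for one helper (Ahlswede \& K\"orner, 1975; Wyner, 1975) and for helpers that are independent given $Y$ (see Courtade \& Weissman, 2014). K\"orner \& Marton (1979) showed that linear structure matters already for two helpers, and K\"orner (1987) raised the question of whether multiterminal problems have computable characterizations. Earlier negative results concern exact decision problems for networks or polymatroids of unbounded size (Li, 2023; K\"uhne \& Yashfe, 2022; Yashfe, 2025), channels with memory (Elkouss \& P\'erez-Garc\'ia, 2018), or entanglement (Leditzky et al., 2020). To our knowledge, none rules out approximation for a fixed classical network with memoryless sources. Corollary \ref{cor} does so.

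\section{Background}

\subsection{Set-up}
A \emph{system} is a joint distribution $\p$ of a response $Y$ and its possible parents $\mS=\{X_1,\ldots,X_k\}$, all with finite alphabets. A set $\mM\subseteq\mS$ is a \emph{Markov blanket} if $Y$ is independent of $\mS$ given $\mM$. Supersets of blankets are blankets, and minimal blankets are called \emph{Markov boundaries}. The system is \emph{degenerate} if it has more than one boundary. It is \emph{strictly positive} if every combination of values has positive probability, and then the boundary is unique (Pearl, 1988). It is \emph{rational} if all its probabilities are rational.

We write $H$ for entropy in bits, and \textsc{mi} and \textsc{cmi} for mutual and conditional mutual information. A bold letter denotes the values of a variable on $n$ independent units.

Let $\F$ be the field with two elements. For a set $J$ of coordinates, $\F^J$ is the space of vectors supported on $J$. The graph of an $n\times n$ matrix $a$ is $\Gamma(a)=\{(x,ax):x\in\F^n\}$. For subspaces $U,V$, put
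$$\dist(U,V)=\dim U+\dim V-2\dim(U\cap V).$$
This is the least number of one-dimensional enlargements and reductions that turn $U$ into $V$. Consequently sums, intersections, products and linear images are $1$-Lipschitz in each subspace. Also $\dist(\F^J,\F^{J'})=|J\triangle J'|$ and $\dist(\Gamma(a),\Gamma(b))=2\rk(a-b)$.

\subsection{Two structure theorems}
For random vectors $A,A'$ in $\F^m$, the Ruzsa distance is
$$\mathrm{d}(A,A')=H(A+A')-\tfrac12H(A)-\tfrac12H(A'),$$
computed with independent copies. It satisfies the triangle inequality and $|H(A)-H(A')|\le2\mathrm{d}(A,A')$. The following is the entropic polynomial Freiman--Ruzsa theorem.

\begin{proposition}[Gowers et al., 2025]\label{pfr}
There is a subspace $U\subseteq\F^m$ such that a uniform element $\Xi$ of $U$ satisfies $\mathrm{d}(A,\Xi)+\mathrm{d}(A',\Xi)\le11\,\mathrm{d}(A,A')$.
\end{proposition}

\begin{proposition}[Friedgut et al., 2002]\label{fkn}
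Suppose that the squared Fourier coefficients of degree one of $f:\{\pm1\}^n\to\{\pm1\}$ sum to $1-\delta$. Then $f$ agrees with a coordinate, or with the negative of a coordinate, outside a fraction $O(\delta)$ of the inputs. The implied constant is absolute.
\end{proposition}

\subsection{Algorithms and formulas}
A \emph{test} consists of finitely many generators, a finite set $\mathcal{W}$ of words in the generators and their inverses, and a nonempty family $\mathcal{A}$ of subsets of $\mathcal{W}$. Assign a permutation of $\{1,\ldots,n\}$ to each generator. A point $t$ \emph{passes} if $\{\omega\in\mathcal{W}:\omega t=t\}\in\mathcal{A}$. The next result underlies the refutation of the Aldous--Lyons conjecture.

\begin{proposition}[Bowen et al., 2024, 2025]\label{al}
An algorithm assigns a test to every Turing machine, with the following properties. If the machine halts, then every point passes under some assignment. Otherwise, the fraction of failing points is bounded away from zero over all $n$ and all assignments.
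\end{proposition}

The original statement draws one of finitely many such conditions at random. Imposing all of them gives the form above. Should this make $\mathcal{A}$ empty, use $\mathcal{W}=\{ss^{-1}\}$ and $\mathcal{A}=\{\emptyset\}$ instead.

A subset of $\mathbb{R}^m$ has a \emph{finite formula} if it is first-order definable from $+,\times,<,\exp$ and real constants. This allows entropies, optimization over auxiliary variables with fixed finite alphabets, convex hulls and closures. It therefore covers every single-letter expression with cardinality bounds.

\begin{proposition}[Wilkie, 1996]\label{wilkie}
A subset of $\mathbb{R}$ with a finite formula is a finite union of points and intervals.
\end{proposition}

\section{Is it possible to compute a causal influence?}\label{sec:main}

\subsection{Motivation}
Suppose that the arrow from $X_i$ carries only a summary of $X_i$. The entropy of the summary is the load on the arrow. The summaries account for the influence of the parents if, given them, the parents say nothing more about $Y$. As is usual for information rates, we summarize many units at once.

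\begin{definition}
A \emph{scheme} consists of an integer $n\ge1$ and summaries $M=(M_1,\ldots,M_k)$, where $M_i$ is a function of $\bX_i$. It \emph{attains} $(R_1,\ldots,R_k,D)$ if
$$H(M_i)\le nR_i\quad\text{for all }i,\qquad H(\bY\mid M)-nH(Y\mid\mS)\le nD.$$
The \emph{strength region} $\mR(\p)$ is the closure of the set of attained points. For weights $w=(w_0,\ldots,w_k)\ge0$, the \emph{least total strength} is
$$v_w(\p)=\inf\Big\{w_0D+\sum_{i=1}^kw_iR_i:(R,D)\in\mR(\p)\Big\}.$$
\end{definition}

Thus $D$ bounds $\textsc{cmi}((\bX_1,\ldots,\bX_k),\bY\mid M)/n$, the influence left unexplained. The region is a function of $\p$, so it is identifiable. It is closed under increasing any coordinate, and it is convex because schemes can be concatenated. In the example of the introduction it is the part of the nonnegative orthant where $R_1+R_2+D\ge1$.

\subsection{Criteria met by the strength region}
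The three parts of the next theorem correspond to criteria C1--C3 of Wang \& Wang (2020). Its proof uses standard arguments. For semicontinuity of rate regions, see Chen \& Wagner (2008).

\begin{theorem}\label{th:pos}
Fix finite alphabets.
\begin{enumerate}
\item[(i)] The map $\p\mapsto\mR(\p)$ is continuous from total variation distance to Hausdorff distance, and each $v_w$ is continuous.
\item[(ii)] A set $\mM$ is a Markov blanket if and only if $\mR(\p)$ has a point with $D=0$ and $R_i=0$ for all $X_i\notin\mM$.
\item[(iii)] If $\mM$ is a Markov boundary, the points with $R_i=0$ for all $X_i\notin\mM$ form the strength region of the smaller system $(\mM,Y)$. Those with $D=0$ satisfy $R_i\ge\textsc{cmi}(X_i,Y\mid\mM\setminus\{X_i\})>0$ for all $X_i\in\mM$.
\end{enumerate}
\end{theorem}

\subsection{An uncomputability result}

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] An algorithm assigns to every Turing machine a rational degenerate system $\p$, with nine parents and a binary response, and a rational vector $R$, such that $(R,0)\in\mR(\p)$ if and only if the machine halts.
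\item[(ii)] No algorithm, given a rational degenerate system with nine parents and a binary response and given nonnegative integer weights $w$, always returns a rational number within $1$ of $v_w(\p)$.
\item[(iii)] No algorithm does so for all rational strictly positive systems with seven parents and a finite response.
\end{enumerate}
\end{theorem}

The weights can be scaled, so accuracy $1$ is equivalent to an accuracy prescribed in the input. An approximation of $\mR(\p)$ in Hausdorff distance would approximate $v_w(\p)$, and is therefore impossible too.

Theorem \ref{th:main} concerns a family of systems. The next result concerns a single system, and it does not use Proposition \ref{al}.

\begin{theorem}\label{th:formula}
There is a system with eight parents, all of whose variables are $\F$-linear functions of independent fair bits, whose strength region has no finite formula. Nor does any finite formula in $(\p,R,D)$ describe the regions of all strictly positive systems on the same alphabets. There is also a degenerate system with ten parents and a binary response whose region has no finite formula.
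\end{theorem}

In source coding with $k$ helpers, separate encoders describe $\bY,\bX_1,\ldots,\bX_k$ at rates $R_0,\ldots,R_k$, and one decoder must recover $\bY$ with vanishing error probability. By Fano's inequality and the theorem of Slepian \& Wolf (1973), these rates are achievable exactly when $(R_1,\ldots,R_k,R_0-H(Y\mid\mS))\in\mR(\p)$.

\begin{corollary}\label{cor}
No algorithm approximates the rate region for source coding with seven helpers to prescribed accuracy, even for rational, strictly positive, memoryless sources on finite alphabets. With eight helpers, some source has no single-letter characterization with bounded auxiliary alphabets.
\end{corollary}

\begin{remark}
Enumerating schemes gives upper bounds that decrease to $v_w(\p)$. What cannot exist is an algorithmic family of lower bounds that always converges to it.
\end{remark}

\begin{remark}
The theorems concern the loads that are actually sufficient. They do not exclude every set-valued measure. For example, the outer bound \eqref{cut} below is computable. We also leave open the cases of two to six helpers.
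\end{remark}

\section{Systems that encode permutations}

We first force all efficient summaries to be nearly linear, then impose equations on the resulting subspaces, and finally force those subspaces to describe permutations of the $n$ units. Encoding matrices by subspaces goes back to von Staudt and is central to K\"uhne \& Yashfe (2022). Tight rates are used to impose entropy constraints by Chan \& Grant (2008), in networks with many decoders.

We write $A\lesssim B$ for $A\le B+C\epsilon n$, where $C$ may depend on the system but not on $\epsilon$ or $n$. We write $A\approx B$ if this holds in both directions.

\subsection{Masked systems}\label{sec:mask}
Let $d$ be even, and let $N=(N',N'')$ be uniform on $\F^d\times\F^d$. A \emph{probe} $g$ consists of a random linear map $L_g:\F^{2d}\to\F^{m_g}$, a subspace $K_g\subseteq\F^{m_g}$, and a \emph{budget} $r_g\in[0,\dim K_g]$. Let $S_g$ be uniform on $K_g$, and take $N$ and all the $L_g,S_g$ to be independent. The \emph{masked system} of a list of probes has parents
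$$N',\qquad N'',\qquad B_g=(L_g,\ S_g+L_gN)\ \text{ for each }g,$$
and response $Z=(L_g,S_g)_g$, which is a function of the parents. We always include probe $0$, given by $L_0N=N'+N''$, $K_0=\F^d$ and $r_0=d/2$.

The \emph{target point} $\rho$ gives rate $d/2$ to each of $N'$ and $N''$, gives rate
$$R_g=H(L_g)+\dim K_g-r_g$$
to $B_g$, and has $D=\sum_gr_g$. For a subspace $U\subseteq(\F^d)^n$, the \emph{value} of probe $g$ is
$$u_g(U)=\E\dim\{K_g^n\cap\bL_g(U\times U)\},$$
where $\bL_g$ acts unit by unit. Values are $2$-Lipschitz in $U$, and $u_0(U)=\dim U$.

Every $U$ defines a \emph{linear scheme}, in the manner of K\"orner \& Marton (1979). Summarize $\bN'$ and $\bN''$ by their classes modulo $U$. For each $g$, choose as a function of $\bL_g$ a maximal family of linear forms that vanish on $\bL_g(U\times U)$ and are independent on $K_g^n$. Summarize $\mathbf{B}_g$ by $\bL_g$ and the values of these forms at $\bS_g+\bL_g\bN$. The expected number of forms is $n\dim K_g-u_g(U)$. Together the summaries determine $\bL_g$, and determine $\bS_g$ modulo $K_g^n\cap\bL_g(U\times U)$. Hence
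\begin{equation}\label{ach}
\text{if } u_g(U)=nr_g\text{ for all } g,\text{ then the linear scheme attains }\rho.
\end{equation}
The main tool is a converse that applies to arbitrary summaries.

\begin{lemma}\label{lem:lin}
If $\rho$ lies in the strength region of a masked system, then for every $\epsilon>0$ there are $n$ and $U\subseteq(\F^d)^n$ with $\dim U\approx dn/2$ and $u_g(U)\lesssim nr_g$ for all $g$.
\end{lemma}

\subsection{Keys and rules}
Two more probes split $U$ into many subspaces. Given $q$ and $m$, divide $\F^d$ into \emph{slots} $(j,i)$, for $1\le j\le q$ and $1\le i\le m+j$, each a copy of $\F^2$. Thus $d=2\sum_j(m+j)$. Let $\alpha$ move slot $(j,i)$ to $(j,i+1)$, and let $\beta$ move it to $(j,i-1)$. A slot with no destination is sent to zero. Probes $1$ and $2$ are
$$L_1N=N'+\alpha N'',\qquad L_2N=N'+\beta N'',\qquad K_1=K_2=\F^d,\qquad r_1=r_2=d/2.$$
Say that $U$ has \emph{keys} $U_1,\ldots,U_q\subseteq\F^n\times\F^n$ if it is the product of one copy of $U_j$ in each slot $(j,i)$. If all keys have dimension $n$, then probes $0,1,2$ have value $dn/2$.

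\begin{lemma}\label{lem:keys}
If probes $1$ and $2$ are present, then the subspace in Lemma \ref{lem:lin} can be chosen to have keys.
\end{lemma}

A \emph{rule} uses some slots, and consists of linear forms in their coordinates: several premises and one conclusion. Apply these forms unit by unit, with each slot ranging over its key. The \emph{defect} of the rule is the dimension of the set of values of the conclusion when all premises vanish. We write rules as implications between vectors in $\F^n$. For example,
$$(x,y)\in U_1,\ (y,z)\in U_2,\ (x,z')\in U_3\ \Rightarrow\ z+z'=0$$
uses three slots, and each repeated letter expresses a premise. If $U_j=\Gamma(a_j)$, its defect is $\rk(a_3-a_2a_1)$. Defects are Lipschitz in the keys.

Any finite list of rules forms a single probe. Take $m$ large enough to give the rules disjoint slots. Let $L_gN$ list all the forms evaluated at $N'$, and let $K_g$ be the subspace on which the premise coordinates vanish. When $U$ has keys, $u_g(U)$ is the sum of the defects.

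Our rules will force every key to meet some $n$-dimensional subspace of $\F^{2n}$ in dimension $\lesssim0$. This gives $\dim U_j\lesssim n$. Since $\sum_j(m+j)\dim U_j\approx\sum_j(m+j)n$, we then have
\begin{equation}\label{dim}
\dim U_j\approx n\quad\text{for every }j.
\end{equation}

\subsection{Erasures}
So far nothing distinguishes the units from any other basis of $\F^n$. The last probe does. For a subspace $V$ of a coordinate space and a uniformly random set $T$ of coordinates, put
$$\er(V)=\dim V-\E\dim(V\cap\F^T).$$
This is the expected dimension of $V$ after the coordinates in $T$ are erased, so it is $1$-Lipschitz. The \emph{erasure probe} multiplies the $2q$ coordinates of $N'$ in the slots $(j,1)$ by independent fair bits, and has $K_g=\F^{2q}$. When $U$ has keys, its value is $\sum_j\er(U_j)$.

A coordinate subspace has $\er(V)=\frac12\dim V$, and a permutation matrix $P$ has $\er(\Gamma(P))=3n/4$. These are the only minimizers, in a stable sense.

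\begin{lemma}\label{lem:er}
(i) For every $V$ there is a set $J$ with $\er(V)\ge\frac12\dim V+\frac18\dist(V,\F^J)$.
(ii) There is an absolute constant $c>0$ such that, for every invertible $a$, some permutation matrix $P$ satisfies $\er(\Gamma(a))\ge\frac34n+c\rk(a-P)$.
\end{lemma}

The last lemma produces a degenerate system with a binary response.

\begin{lemma}\label{lem:bin}
Suppose that the response $Z\in\F^e$ of a system is a nonconstant function of its parents. Add two parents, namely $Z$ and an independent uniform index $I\in\{1,\ldots,e\}$, and take $Y=Z_I$ as the new response. The new system is degenerate. Its region contains $(R,D,e,0)$ if and only if the old region contains $(R,D)$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}
Take the test that Proposition \ref{al} assigns to the machine. A \emph{color} is a function $\kappa:\mathcal{W}\to\{0,1,2,3\}$ with $\kappa^{-1}(0)\in\mathcal{A}$. Use one key $U_s$ for each generator $s$ and one key $U_\kappa$ for each color $\kappa$.

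Write $y=sx$ for $(x,y)\in U_s$, and $y=s^{-1}x$ for $(y,x)\in U_s$. For a word $\omega$, write $y=\omega x$ for the corresponding chain of such conditions. Probe $3$ has budget zero and consists of the following rules, over all $s$, $\kappa$ and $\omega$:
\begin{enumerate}
\item[(a)] $(0,y)\in U_s\Rightarrow y=0$; \quad $(x,0)\in U_s\Rightarrow x=0$; \quad $(x,x)\in U_\kappa\Rightarrow x=0$;
\item[(b)] $\{(0,x)\in U_\kappa$ for every color $\kappa\}\Rightarrow x=0$;
\item[(c)] $(x,0)\in U_\kappa,\ y=\omega x\Rightarrow x+y=0$, \quad if $\kappa(\omega)=0$;
\item[(d)] $(x,0)\in U_\kappa,\ y=\omega x,\ (y,0)\in U_\kappa\Rightarrow x=0$, \quad if $\kappa(\omega)\ne0$.
\end{enumerate}
Probe $4$ is the erasure probe. Its budget is $3/4$ times the number of generators plus $1/2$ times the number of colors. Probes $0,\ldots,4$ define a rational masked system $\p_0$ with seven parents and a rational target point $\rho$. We claim that
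\begin{equation}\label{claim}
\rho\in\mR(\p_0)\quad\text{if and only if the machine halts.}
\end{equation}

Call the keys \emph{standard} if $U_s=\Gamma(P_s)$ for permutation matrices $P_s$, and $U_\kappa=\F^{J_\kappa}\times\F^{J_\kappa^c}$ for sets $J_\kappa\subseteq\{1,\ldots,n\}$. For standard keys, probes $0,1,2,4$ have value $nr_g$, and the rules (a) have no defect. The defect of (b) counts the points that lie in no $J_\kappa$. The defect of (d) counts the $t\in J_\kappa$ with $\omega t\in J_\kappa$. The defect of (c) is the rank of the vectors $\mathbf{1}_{\{t\}}+\mathbf{1}_{\{\omega t\}}$, $t\in J_\kappa$. Each nontrivial cycle of $\omega$ creates at most one relation among the nonzero ones. So this rank lies between one half of and the whole of the number of points of $J_\kappa$ that $\omega$ moves.

Suppose that the machine halts, and choose permutations under which all points pass. For each $\omega$, label its fixed points $0$, and label its other cycles with $1,2,3$ so that consecutive points differ. The labels of a point then form a color. Let $J_\kappa$ be the set of points of color $\kappa$. All defects vanish, and \eqref{ach} shows that a linear scheme attains $\rho$.

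Conversely, suppose that $\rho\in\mR(\p_0)$, and take keys from Lemma \ref{lem:keys}. All defects are $\lesssim0$, so (a) gives \eqref{dim}. Inside $U_s$, choose a complement to the sum of its intersections with the two axes. This complement is the graph of an isomorphism between subspaces of dimension $\approx n$. Extend it to an invertible matrix $a_s$. Then $\dist(U_s,\Gamma(a_s))\lesssim0$.

By Lemma \ref{lem:er}, $\er(U_s)\gtrsim3n/4$ and $\er(U_\kappa)\gtrsim n/2$. The budget of probe $4$ forces approximate equality in each. By Lemma \ref{lem:er} again, $U_s$ is within $O(\epsilon n)$ of the graph of a permutation, and $U_\kappa$ is within $O(\epsilon n)$ of some $\F^J\times\F^{J'}$. Here $|J|+|J'|\approx n$ by \eqref{dim}, and $|J\cap J'|\lesssim0$ by (a). We may therefore replace all keys by standard keys while keeping all defects $\lesssim0$.

By (b)--(d), all but $O(\epsilon n)$ points $t$ now lie in some $J_\kappa$ with $\{\omega:\omega t=t\}=\kappa^{-1}(0)$. These points pass. Since $\epsilon$ is arbitrary, the machine halts. This proves \eqref{claim}, and Lemma \ref{lem:bin} gives (i).

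For (ii), a point $\rho'$ lies outside $\mR(\p)$ if and only if $v_w(\p)>w\cdot\rho'$ for some $w\ge0$, by convex separation. Since $v_w$ is continuous and homogeneous in $w$, we may take $w$ integral and the gap larger than $3$. Suppose that an algorithm returned $\hat v_w(\p)$ within $1$ of $v_w(\p)$. Take $\p$ and $\rho'=(R,0)$ from (i), and search for $w$ with $\hat v_w(\p)>w\cdot\rho'+1$. The search ends exactly when the machine does not halt. Running it alongside the machine would solve the halting problem.

For (iii), write the response $Z$ of $\p_0$ as a vector of fair bits. Add an independent noise vector $G$ to the vector formed by $N'$, $N''$, $Z$ and the second components of the $B_g$. Let $G$ be uniform with probability $\delta$ and zero otherwise. The resulting system $\p_\delta$ is the mixture of $\p_0$ with the uniform distribution, so it is strictly positive.

If the machine halts, apply the linear scheme that attains $\rho$ to the noisy parents. Its rate bounds still hold, since they only count bits and the entropy of the $\bL_g$. By linearity, the noisy summaries and $\mathbf{G}$ determine the original summaries. The conditional entropy of the noisy response is thus at most $nD+nH(G)$. Hence
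$$v_w(\p_\delta)\le w\cdot\rho+w_0H(G)\quad\text{for all }w\text{ and }\delta.$$
If the machine does not halt, choose $w$ with $v_w(\p_0)>w\cdot\rho+3$. As $\delta\to0$ we have $H(G)\to0$, and $v_w(\p_\delta)\to v_w(\p_0)$ by Theorem \ref{th:pos}. Thus the machine fails to halt exactly when $\hat v_w(\p_\delta)>w\cdot\rho+w_0H(G)+1$ for some integral $w$ and rational $\delta\in(0,1)$. Such a strict inequality can be verified in finite time, which gives the same contradiction. \qed

\subsection{Proof of Theorem \ref{th:formula}}
Use three keys $U_a,U_b,U_c$, and write $y=ax$ for $(x,y)\in U_a$, and similarly for $b$, $c$ and their products. Probe $3$ has budget zero. It consists of the rule $(0,y)\in U_j\Rightarrow y=0$ for each key, together with
$$y=abx,\ z=bax\Rightarrow y+z=0,\qquad y=ax,\ z=bcx\Rightarrow y+z=0.$$
Probe $4$ is the rule $y=bx\Rightarrow y=0$, with budget $s$. Probe $5$ is the rule $ax=0,\ bx=0\Rightarrow x=0$, with budget $t$. The masked system has eight parents, is linear, and does not depend on $(s,t)$. Its target point is affine in $(s,t)$. So the set $Q$ of pairs $(s,t)\in[0,1]^2$ whose target point lies in the region is convex.

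We first show that every point of $Q$ satisfies
\begin{equation}\label{lines}
\ell(1-s)-\binom{\ell}{2}t\le1,\qquad \ell=1,2,\ldots.
\end{equation}
Fix $\ell$, and allow constants to depend on it. By Lemma \ref{lem:keys} and \eqref{dim}, the keys are within $O(\epsilon n)$ of the graphs of matrices $a,b,c$ with
$$\rk(ab-ba)\lesssim0,\quad\rk(a-bc)\lesssim0,\quad\rk b\lesssim sn,\quad\dim(\ker a\cap\ker b)\lesssim tn.$$
Put $V_i=\ker b\cap\im b^i$ for $i\le\ell$. Then $\dim aV_i\gtrsim\dim V_i-tn$. Both $ba-ab$ and $ab^i-b^{i+1}c$ have rank $\lesssim0$. So a subspace of $aV_i$ of codimension $\lesssim0$ lies in $V_{i+1}$. By induction, $\dim V_i\gtrsim(1-s-it)n$. Since $\sum_{i<\ell}\dim V_i=\dim\ker b^\ell\le n$, letting $\epsilon\to0$ gives \eqref{lines}.

Next, consider the polynomials over $\F$ in two variables of degree less than $\ell$, a space of dimension $n=\ell(\ell+1)/2$. Let $a$ and $b$ divide each monomial by the first and the second variable respectively, giving zero when it is not divisible. They commute and have the same image, so $a=bc$ for some $c$. Also $\dim\ker b=\ell$ and $\dim(\ker a\cap\ker b)=1$. By \eqref{ach}, $Q$ contains
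$$(s_\ell,t_\ell)=\Big(1-\frac2{\ell+1},\ \frac2{\ell(\ell+1)}\Big).$$
This point gives equality in \eqref{lines} for both $\ell$ and $\ell+1$. By convexity, the function $s\mapsto\min\{t:(s,t)\in Q\}$ is affine on $[s_\ell,s_{\ell+1}]$, with slope $-2/\ell$. Its points of nondifferentiability in $(0,1)$ are exactly $s_2,s_3,\ldots$. A finite formula for the region would give one for this infinite discrete set, contrary to Proposition \ref{wilkie}.

If $\{(\p,R,D):\p\text{ is strictly positive},\ (R,D)\in\mR(\p)\}$ had a finite formula, so would its closure. By Theorem \ref{th:pos}, the region just considered is a section of that closure, a contradiction. The last assertion follows from Lemma \ref{lem:bin}. \qed

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Theorem \ref{th:pos}}
(i) The function $\tilde v(\p)=v_w(\p)+w_0H(Y\mid\mS)$ is the infimum over schemes of
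$$\frac1n\Big\{w_0H(\bY\mid M)+\sum_iw_iH(M_i)\Big\}.$$
Each of these is continuous in $\p$, so $\tilde v$ is upper semicontinuous.

Given $\delta\in(0,1)$, every $\p'$ close enough to $\p$ has the form $(1-\delta)\p+\delta\p''$. Take a scheme for $\p'$, and condition on which units come from $\p''$ and on their values. This does not increase any of the entropies above. It leaves a scheme for $\p$ on the remaining units, whose expected number is $(1-\delta)n$. Hence $\tilde v(\p')\ge(1-\delta)\tilde v(\p)$. So $\tilde v$ and $v_w$ are continuous.

The entropies per unit are bounded by the logarithms of the alphabet sizes. Thus $v_w(\p)$ is Lipschitz in $w$, uniformly in $\p$, and continuity in $\p$ is uniform over weights that sum to one. The supremum of $|v_w(\p)-v_w(\p')|$ over these weights is the Hausdorff distance between the two regions in the maximum norm.

(ii) For any $\mM$, we have $H(\bY\mid M)\ge nH(Y\mid\mM)-\sum_{X_i\notin\mM}H(M_i)$. So every point of the region satisfies
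\begin{equation}\label{cut}
D+\sum_{X_i\notin\mM}R_i\ge\textsc{cmi}(\mS,Y\mid\mM)\quad\text{for all }\mM\subseteq\mS.
\end{equation}
This proves one direction. For the other, let $M_i=\bX_i$ on the blanket and let $M_i$ be constant elsewhere.

(iii) Deleting summaries increases $H(\bY\mid M)$ by at most their total entropy, and $H(Y\mid\mM)=H(Y\mid\mS)$. This identifies the two regions. Now apply \eqref{cut} to the smaller system. The resulting bound is positive because $\mM$ is minimal.

\subsection{Proof of Lemma \ref{lem:lin}}
Take a scheme that attains $\rho$ to within $\epsilon$ in each coordinate. Let $M',M'',M_g$ be the summaries of $\bN',\bN'',\mathbf{B}_g$. Put $M_B=(M_g)_g$ and $h=dn/2$.

\emph{Step 1: the rates are tight.} The probes are independent given $\bN$, so
$$\sum_gnr_g\gtrsim H(\bZ\mid M)\ge H(\bZ\mid M,\bN)=\sum_gH(\bL_g,\bS_g\mid M_g,\bN).$$
The $g$th term on the right is at least $n(R_g+r_g)-H(M_g)\gtrsim nr_g$. Each term is therefore $\approx nr_g$, and
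\begin{equation}\label{tight}
H(M_g)\approx nR_g,\qquad H(\bS_g\mid M_g,\bN,\bL_g)\lesssim nr_g.
\end{equation}
Since $\bZ$ is independent of $(M',M'')$,
$$H(M_B)\lesssim\sum_gnR_g\lesssim\textsc{mi}(\bZ,M)\le H(M_B)-H(M_B\mid\bZ,M',M'').$$
It follows that
\begin{equation}\label{det}
H(M_g\mid\bZ,M',M'')\lesssim0\quad\text{for all }g.
\end{equation}

\emph{Step 2: $M'$ and $M''$ are nearly linear.} The vectors $\bN'$, $\bN''$ and $\bS_0+\bN'+\bN''$ are independent and uniform, and their summaries are $M'$, $M''$ and $M_0$. For $g=0$, we may replace $\bZ$ by $\bS_0$ in \eqref{det}, because the rest of $\bZ$ is independent of $(\bS_0,\bN)$. Thus
$$H(\bS_0\mid M_0,M',M'')=2h-H(M_0)+H(M_0\mid\bS_0,M',M'')\approx h.$$
The three vectors stay independent given their summaries, and they add up to $\bS_0$. Removing an independent summand does not increase entropy. Therefore
$$h\lesssim2h-H(M')=H(\bN'\mid M')\le H(\bN'+\bN''\mid M',M'')\lesssim h,$$
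and likewise for $\bN''$.

Let $A'_s$ have the law of $\bN'$ given $M'=s$, and let $A''_t$ have the law of $\bN''$ given $M''=t$. Averaging over the laws of $M'$ and $M''$, the last display gives $\E_{s,t}\,\mathrm{d}(A'_s,A''_t)\lesssim0$. Choose $t_0$ with $\E_s\,\mathrm{d}(A'_s,A''_{t_0})\lesssim0$, and then $s_0$ with $\mathrm{d}(A'_{s_0},A''_{t_0})\lesssim0$. Proposition \ref{pfr} gives a subspace $U$ whose uniform element $\Xi$ has $\mathrm{d}(A''_{t_0},\Xi)\lesssim0$. The triangle inequality gives first $\E_s\,\mathrm{d}(A'_s,\Xi)\lesssim0$ and then $\E_t\,\mathrm{d}(A''_t,\Xi)\lesssim0$.

In particular $\dim U\approx H(\bN'\mid M')\approx h$. The identity
$$\mathrm{d}(A'_s,\Xi)=H(A'_s\bmod U)+\tfrac12\dim U-\tfrac12H(A'_s)$$
now shows that $H(\bN'\bmod U\mid M')\lesssim0$. Both $M'$ and $\bN'\bmod U$ have entropy $\approx h$, so $H(M'\mid\bN'\bmod U)\lesssim0$. The same holds for $M''$. Let $\bar\bN$ be the class of $\bN$ modulo $U\times U$. Then \eqref{det} gives
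\begin{equation}\label{det2}
H(M_g\mid\bZ,\bar\bN)\lesssim0.
\end{equation}

\emph{Step 3: the values of the probes.} Let $C_g$ be the class of $\bS_g+\bL_g\bN$ modulo $\bL_g(U\times U)$. The pair $(\bL_g,C_g)$ is a function of $(\bZ,\bar\bN)$. Given $(\bZ,\bar\bN)$, the vector $\bS_g+\bL_g\bN$ is uniform on $C_g$. Hence $H(M_g\mid\bL_g,C_g)=H(M_g\mid\bZ,\bar\bN)$. By \eqref{tight} and \eqref{det2},
$$u_g(U)=H(\bS_g\mid C_g,\bN,\bL_g)\le H(M_g\mid\bL_g,C_g)+H(\bS_g\mid M_g,\bN,\bL_g)\lesssim nr_g.$$

\subsection{Proof of Lemma \ref{lem:keys}}
For a linear map $\gamma$ of $\F^d$, acting unit by unit, put $\partial\gamma=\dim(U+\gamma U)-\dim U$. Both $\partial(\gamma+\gamma')$ and $\partial(\gamma\gamma')$ are at most $\partial\gamma+\partial\gamma'$. Probes $1$ and $2$ give $\partial\alpha\lesssim0$ and $\partial\beta\lesssim0$. So $\partial\gamma\lesssim0$ for every $\gamma$ in the finite algebra generated by $1,\alpha,\beta$.

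The maps $1-\alpha\beta$ and $1-\beta\alpha$ project onto the first slots and the last slots respectively. The lengths $m+j$ are distinct. Hence $(1-\beta\alpha)\alpha^{m+j-1}(1-\alpha\beta)$ moves slot $(j,1)$ to $(j,m+j)$ and sends every other slot to zero. Multiplying by powers of $\beta$ on both sides gives, for all $i,i'$, the map $\gamma_{j,i,i'}$ that moves $(j,i)$ to $(j,i')$ and sends every other slot to zero.

Let $U^*=\sum_{j,i,i'}\gamma_{j,i,i'}U$. It contains $U$, because the maps $\gamma_{j,i,i}$ add up to the identity, and $\dim U^*\approx\dim U$. It is invariant under every $\gamma_{j,i,i'}$, which means that it has keys. Values are Lipschitz, so $U^*$ can replace $U$.

\subsection{Proof of Lemma \ref{lem:er}}
(i) By row reduction, there is a set $J$ of $\dim V$ coordinates such that $V=\{x+bx:x\in\F^J\}$ for a linear map $b:\F^J\to\F^{J^c}$. Then $\dist(V,\F^J)=2\rk b$. Writing $b[I_1,I_2]$ for the submatrix with rows $I_1$ and columns $I_2$, we have
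$$\dim(V\cap\F^T)=|J\cap T|-\rk b[J^c\setminus T,\ J\cap T].$$
Keeping each column with probability $1/2$ retains at least half the rank in expectation, as one sees from a column basis. The same holds for rows, which are chosen independently of the columns. So the expected rank above is at least $\frac14\rk b$, which proves (i).

(ii) Put $\theta=\er(\Gamma(a))-3n/4$. Constants in this proof are absolute. For $T,T'\subseteq\{1,\ldots,n\}$, the space $\Gamma(a)\cap(\F^T\times\F^{T'})$ is isomorphic to $a\F^T\cap\F^{T'}$. Applying (i) to each $a\F^T$ gives sets $\sigma(T)$ such that, for uniform $T$,
\begin{equation}\label{sig}
\E\dist(a\F^T,\F^{\sigma(T)})\le8\theta.
\end{equation}
In particular $\theta\ge0$. The map $a$ preserves $\dist$. So whenever $T$ and $T'$ are each uniform, however they are coupled,
\begin{equation}\label{iso}
\E|\sigma(T)\triangle\sigma(T')|=\E|T\triangle T'|+O(\theta).
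\end{equation}

Let $f_t(T)=-1$ if $t\in\sigma(T)$, and $f_t(T)=1$ otherwise. Let $W_t^i$ be the sum of its squared Fourier coefficients of degree $i$. If $T'$ is obtained from $T$ by changing each membership independently with probability $\eta$, then
$$\mathrm{pr}\{f_t(T)\ne f_t(T')\}=\tfrac12-\tfrac12\sum_i(1-2\eta)^iW^i_t.$$
With $\eta=1/2$, equation \eqref{iso} gives $\sum_tW_t^0=O(\theta)$. With $\eta=1/4$, it gives $\sum_t\sum_i2^{-i}W^i_t=n/2+O(\theta)$. Since $\sum_i2^{-i}W_t^i\le\frac12+W^0_t-\frac14\sum_{i\ge2}W_t^i$, we obtain $\sum_t(1-W^1_t)=O(\theta)$.

Apply Proposition \ref{fkn} to each $f_t$. It gives a map $\tau$ of $\{1,\ldots,n\}$ to itself and a set $J_0$ such that $\sigma'(T)=\tau^{-1}(T)\triangle J_0$ satisfies $\E|\sigma(T)\triangle\sigma'(T)|=O(\theta)$. Thus \eqref{sig} holds for $\sigma'$, with $O(\theta)$ on the right.

Fix any $J$, let $T$ be uniform, and put $T'=T\triangle J$. As $a$ is invertible,
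$$a\F^J=(a\F^T\cap a\F^{(T')^c})+(a\F^{T^c}\cap a\F^{T'}).$$
Each of the four sets on the right is uniform. The map $\sigma'$ commutes with complements, and $\sigma'(T)\triangle\sigma'(T')=\tau^{-1}(J)$. Therefore
$$\dist(a\F^J,\F^{\tau^{-1}(J)})=O(\theta)\quad\text{for every }J.$$
Taking $J$ to be the image of $\tau$ shows that this image has $n-O(\theta)$ points. So $\tau$ differs from a permutation at $O(\theta)$ points. Hence, for some permutation matrix $P$, the matrix $b=P^{-1}a$ has $\dist(b\F^J,\F^J)=O(\theta)$ for every $J$. Equivalently, $\rk b[J^c,J]=O(\theta)$ for every $J$.

Such a matrix is close in rank to a diagonal one (compare Karam, 2022). Choose a largest nonsingular submatrix $b[I_1,I_2]$ with $I_1\cap I_2=\emptyset$. Its size $\nu$ is $O(\theta)$. By maximality,
$$b-b[\,\cdot\,,I_2]\,b[I_1,I_2]^{-1}\,b[I_1,\,\cdot\,]$$
vanishes at every position $(i,j)$ with $i\ne j$ and $i,j\notin I_1\cup I_2$. So $b$ is within rank $5\nu$ of a diagonal matrix. That matrix has at most $5\nu$ zeros on its diagonal, because $b$ is invertible, and its other diagonal entries equal $1$. Hence $\rk(a-P)=\rk(b-1)\le10\nu=O(\theta)$.

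\subsection{Proof of Lemma \ref{lem:bin}}
Both $\{Z,I\}$ and $\mS\cup\{I\}$ determine $Y$, so both are blankets. Their intersection $\{I\}$ is not a blanket, because $Z$ is nonconstant. A unique boundary would lie in this intersection, so the new system is degenerate.

Let $M$ be a scheme for the old system. Repeat it on many blocks. By the Slepian--Wolf theorem, the parent $Z$ can supply $H(\bZ\mid M)+o(1)$ bits per block, so that the conditional entropy left in $\bZ$ is $o(1)$ per block. The parent $I$ can be sent in full at rate $e$. This proves one direction.

Conversely, let $(M,M_Z,M_I)$ be a scheme for the new system, and put $\tilde M=(M,M_Z)$. Write $Z^{(t)}$ for the value of $Z$ on unit $t$. Since $\mathbf{I}$ is independent of $(\tilde M,\bZ)$,
$$H(\bY\mid\tilde M,M_I)\ge H(\bY\mid\tilde M,\mathbf{I})\ge\frac1e\sum_{t=1}^n\sum_{i=1}^eH(Z^{(t)}_i\mid\tilde M,Z^{(1)},\ldots,Z^{(t-1)})\ge\frac1eH(\bZ\mid\tilde M).$$
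Hence $H(\bZ\mid M)\le H(M_Z)+eH(\bY\mid\tilde M,M_I)$, which proves the other direction.

\section*{References}
{\small\parindent=0pt\parskip=2pt
Ahlswede, R. \& K\"orner, J. (1975). Source coding with side information and a converse for degraded broadcast channels. \emph{IEEE Trans. Inform. Theory} 21.

Bowen, L., Chapman, M., Lubotzky, A. \& Vidick, T. (2024). The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

Bowen, L., Chapman, M. \& Vidick, T. (2025). The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.

Caraker, D., Arnold, B. \& Rhoads, D. (2026). The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.

Chan, T. \& Grant, A. (2008). Dualities between entropy functions and network codes. \emph{IEEE Trans. Inform. Theory} 54.

Chen, J. \& Wagner, A. B. (2008). A semicontinuity theorem and its application to network source coding. \emph{Proc. IEEE ISIT}.

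Courtade, T. A. \& Weissman, T. (2014). Multiterminal source coding under logarithmic loss. \emph{IEEE Trans. Inform. Theory} 60.

Elkouss, D. \& P\'erez-Garc\'ia, D. (2018). Memory effects can make the transmission capability of a communication channel uncomputable. \emph{Nature Commun.} 9.

Friedgut, E., Kalai, G. \& Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29.

Gowers, W. T., Green, B., Manners, F. \& Tao, T. (2025). On a conjecture of Marton. \emph{Ann. of Math.} 201.

Janzing, D., Balduzzi, D., Grosse-Wentrup, M. \& Sch\"olkopf, B. (2013). Quantifying causal influences. \emph{Ann. Statist.} 41.

Karam, T. (2022). High-rank subtensors of high-rank tensors. arXiv preprint.

K\"orner, J. (1987). The concept of single-letterization in information theory. In \emph{Open Problems in Communication and Computation}. Springer.

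K\"orner, J. \& Marton, K. (1979). How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inform. Theory} 25.

K\"uhne, L. \& Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Leditzky, F., Alhejji, M. A., Levin, J. \& Smith, G. (2020). Playing games with multiple access channels. \emph{Nature Commun.} 11.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Trans. Inform. Theory} 69.

Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

Slepian, D. \& Wolf, J. K. (1973). Noiseless coding of correlated information sources. \emph{IEEE Trans. Inform. Theory} 19.

Verdinelli, I. \& Wasserman, L. (2024). Feature importance: A closer look at Shapley values and LOCO. \emph{Statist. Sci.} 39.

Wang, Y. \& Wang, L. (2020). Causal inference in degenerate systems: An impossibility result. \emph{Proc. AISTATS}. arXiv:1711.04466.

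Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.

Wyner, A. D. (1975). On source coding with side information at the decoder. \emph{IEEE Trans. Inform. Theory} 21.

Yashfe, G. (2025). On the recognition problem for limits of entropy polymatroids. arXiv preprint.
\par}
\end{document}
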